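# One-Way Functions and Near-Optimal Fitting of Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis class fits random labels by supplying, for each noise vector, a hypothesis correlated with it. We show that if infinitely-often one-way functions do not exist, then every polynomial-time samplable class can be fitted to Gaussian labels almost optimally. The benchmark is the largest expected correlation attained by any rule, efficient or not, whose chosen hypothesis is distributed according to the sampler of the class. For every fixed $\varepsilon>0$, a polynomial-time algorithm attains a $1-\varepsilon$ fraction of this benchmark, up to an inverse-polynomial additive error.

For an Ising spin glass with independent centered Gaussian couplings, on any samplable weighted hypergraph, the benchmark is the expected maximum energy. Hardness of reaching some fixed fraction below one of that energy, in any one such model, therefore implies infinitely-often one-way functions. For Boolean hypotheses and uniform Boolean labels we obtain the factor $1/10$. When classes may be conditioned on samplable side information, the Gaussian result characterizes the nonexistence of infinitely-often one-way functions.

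The main step is a Langevin iteration driven by posterior samples. It approaches the entropic optimal transport between a Gaussian and an arbitrary finitely supported distribution at a rate independent of the dimension, so a constant number of nested inversions suffices.

## 1. Introduction

Liu–Pass proved that computing the shortest efficient description of a uniform string is hard on average exactly when one-way functions exist [LP20]. Myrisiotis proved a counterpart for hypotheses that label uniform points one at a time [Myr]. Both theorems concern the fitting of random data by one special class, the class of all programs. This paper asks whether inversion also suffices to fit random data with other classes, such as parities, low-degree polynomials or a fixed network architecture.

The known proofs do not extend. An inverter is reliable on planted data, obtained by choosing a hypothesis and recording its labels. For programs of the relevant lengths, planted data dominate uniform data up to a polynomial factor, so the inverter is reliable on uniform data too. For a general class, the two distributions can be almost disjoint. Adding label noise does not in general help, because the noise needed to hide the planted hypothesis can leave it with much less correlation than the best fit has.

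This obstacle is familiar in random optimization. Maximizing a Gaussian spin glass is the problem of fitting parities to Gaussian labels. Several such problems are believed to be hard even to approximate [GJW20, HS22]. Their hardness does not evidently give cryptography, since whoever generates an instance does not learn a good solution. They are thus natural candidates for hard problems in Pessiland, the world with average-case hardness but no one-way functions [Imp95].

We show that, without infinitely-often one-way functions, all these Gaussian problems have polynomial-time approximation schemes. The proof uses no structure of the class beyond its sampler.

### 1.1. Our Results

A sampler produces public information $w$ and a hypothesis $r$. The hypothesis has a prediction vector $\theta(r)\in[-1,1]^m$, listing its values on $m$ points. Write $\pi_w$ for the law of $r$ given $w$. In the PAC-style model of [Myr], $w$ lists the points and the concept is independent of them. We also let $w$ contain other information, such as a labeled training set.

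The *capacity* of a prior $\pi$ is

$$F(\pi)=\max\{\mathbb E\langle g,\theta(r)\rangle:\ g\sim N(0,I_m),\ r\sim\pi\},$$

where the maximum is over joint distributions. Since both marginals are fixed, maximizing correlation is the same as minimizing squared training error. A fitting algorithm receives $w$ and independent Gaussian labels $g$, and outputs a hypothesis.

**Table 1.** Guarantees when infinitely-often one-way functions do not exist. Values are expectations over the labels and the algorithm's coins.

| Setting | Benchmark | Guarantee |
|---|---|---|
| Any samplable class, Gaussian labels | Capacity | Factor $1-\varepsilon$, additive $1/\mathrm{poly}$; Theorem 1.1 |
| Gaussian Ising spin glass on any samplable hypergraph | Maximum energy | Factor $1-\varepsilon$; Corollary 1.2 |
| Any samplable Boolean class, uniform Boolean labels | Boolean capacity | Factor $1/10$, additive $1/\mathrm{poly}$; Theorem 1.4 |

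**Theorem 1.1** (Informal; restated as Theorem 6.2)**.** *Assume infinitely-often one-way functions do not exist. Fix a samplable class, a constant $\varepsilon>0$ and a positive polynomial $p$. Some polynomial-time algorithm has the following property for all large $n$ and all but a $1/p(n)$ fraction of $w$. On Gaussian labels $g$, its output $r$ has law within $1/p(n)$ of $\pi_w$, and*

$$\mathbb E\langle g,\theta(r)\rangle\ge(1-\varepsilon)F(\pi_w)-1/p(n).$$

*Spin glasses.* Symmetry can make the constraint $r\sim\pi$ cost nothing. Consider

$$\mathcal E_g(\sigma)=\sum_e c_e\,g_e\prod_{i\in e}\sigma_i,\qquad \sigma\in\{\pm1\}^n,$$

where $e$ ranges over polynomially many hyperedges with weights $c_e$.

**Corollary 1.2** (Informal; restated as Corollary 6.3)**.** *Assume infinitely-often one-way functions do not exist. For every samplable family of weighted hypergraphs and every fixed $\varepsilon>0$, a polynomial-time algorithm finds $\sigma$ with $\mathbb E\,\mathcal E_g(\sigma)\ge(1-\varepsilon)\,\mathbb E\max\mathcal E_g$, on all but an inverse-polynomial fraction of hypergraphs.*

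For example, low-degree algorithms cannot reach near-maximum energy in the pure $4$-spin model [GJW20]. If all polynomial-time algorithms share that limitation, with any fixed gap, then infinitely-often one-way functions exist. The corollary also covers bipartite, sparse and irregular models.

*A characterization.* Allowing side information gives an equivalence.

**Corollary 1.3** (Informal; restated as Corollary 7.1)**.** *Infinitely-often one-way functions do not exist if and only if the conclusion of Theorem 1.1 holds for every samplable class with side information. The same is true with fitting replaced by estimating $F(\pi_w)$ to the same accuracy.*

*Boolean labels.* For a class with $\theta\in\{\pm1\}^m$, define $R(\pi)$ like $F(\pi)$, with uniform labels $y\in\{\pm1\}^m$ in place of $g$.

**Theorem 1.4** (Informal; restated as Theorem A.2)**.** *Assume infinitely-often one-way functions do not exist. For every samplable Boolean class, Theorem 1.1 holds for uniform Boolean labels with $(1-\varepsilon)F(\pi_w)$ replaced by $R(\pi_w)/10$.*

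### 1.2. Our Techniques

Without one-way functions, one can sample the posterior of any samplable experiment [IL89]. The posterior sampler can then be used inside a new experiment, whose posterior can be sampled in turn. Each nesting increases the exponent of the running time, so only constant depth is available.

We use nesting to construct a better planted distribution. Draw a hypothesis $r$ and an independent Gaussian vector $x$. Repeatedly draw $r'$ from the current posterior of $r$ given $x$, move $x$ in the direction $\theta(r)-\theta(r')$, and refresh a small part of its noise.

To analyze this iteration, we compare it with the coupling $(r,G)$ that maximizes correlation minus a multiple of mutual information. The pair $(r',G)$ has the same marginals as $(r,G)$, so it is a competitor in the same maximization. Its mutual information is bounded by data processing. The resulting bound on the drift step cancels exactly against the entropy term of the noise step, leaving a contraction with no dependence on the dimension (Lemma 4.1).

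After constantly many rounds, $x$ is close to Gaussian in Wasserstein distance, though possibly far in statistical distance. We therefore move the true labels onto the planted distribution. A discrete Föllmer process does this using posterior samples, and its cost is at most twice the optimal transport distance, up to a small additive error (Lemma 3.2).

These steps handle one scale of the class. Capacity can be spread over logarithmically many scales, so Section 5 cuts the scales into blocks at a random offset. The planted distribution of each block is defined from the original sampler. The nesting depth thus stays constant.

### 1.3. Other Related Work

Hirahara–Nanashima obtain agnostic learners from the absence of one-way functions [HN23], and characterize Pessiland through approximation of program length [HN26]. The former guarantee concerns prediction on fresh examples, which is vacuous for pure noise. The latter concerns general programs, whereas our algorithm must use the given class.

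Juels–Peinado derive cryptographic hardness from a random search problem by comparing it with a planted one [JP00]. Quiet planting develops such comparisons for constraint satisfaction [ACO08, KZ09]. These arguments depend on the particular model. Known efficient algorithms for mean-field Ising models approach the optimum under a no-overlap-gap condition [Mon19, EMS21].

The quantity $F$ is Fernique's functional from the theory of majorizing measures [Tal87]. Recent work describes Gaussian and Bernoulli suprema, up to constants, by integrals of information or estimation error [Liu25, Zad26, PZ26, LZ26]. Our use of such integrals comes from that work. The resampling chain of Lemma 3.1 is a discrete relative of rectified flow, and its quadratic bound corresponds to the cost reduction in [LGL23]. Algorithms for majorizing measures on explicitly listed sets appear in [BDOS21].

Conforti–Lacker–Pal introduced projected Langevin dynamics for entropic transport [CLP23]. Our iteration is a one-sided, discrete version of their idea. Their exponential convergence result needs sufficiently large regularization and conditions on both marginals. Lemma 4.1 allows any regularization and any finitely supported second marginal. Splitting a Langevin step into drift and diffusion follows Durmus–Majewski–Miasojedow [DMM19].

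The Föllmer coupling and its martingale structure are used in [Leh13, Mik21]. Efficient transport from product distributions is studied in [EMM20].

### 1.4. Discussion

The benchmark cannot be replaced by the Gaussian width $\mathbb E\max_r\langle g,\theta(r)\rangle$ for all classes without ruling out Pessiland. Let $w$ be an NP instance and let $r=(a,b)$ with $b\in\{\pm1\}^m$. Set $\theta=b$ if $a$ is a witness for $w$, and $\theta=0$ otherwise. Attaining a constant fraction of the width requires finding witnesses with constant probability. The capacity discounts such rare hypotheses.

The running time is polynomial for each fixed $\varepsilon$, but its exponent depends on $\varepsilon$ and on the assumed inverters. Nesting requires inverters that succeed at the same lengths, which is why we use infinitely-often one-way functions. The hardness direction of Corollary 1.3 is elementary and uses side information.

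### 1.5. Open Problems

**Open Problem 1.** Does the factor $1-\varepsilon$ hold for uniform Boolean labels?

**Open Problem 2.** Do one-way functions imply hardness of Gaussian fitting for a class whose hypothesis is independent of the public information?

**AI Disclosure.** The proofs and text were produced by an AI system and have not been independently refereed.

### 1.6. Paper Organization

Section 2 states the model and the imported results. Sections 3–5 construct the fitting procedure using exact posterior samples. Section 6 implements it with inverters, and Section 7 completes the characterization. Appendix A treats Boolean labels.

## 2. Preliminaries

Write $\gamma=N(0,I_m)$. The letter $Z$, with or without a subscript, denotes a fresh sample of $\gamma$. The Euclidean norm is $|\cdot|$, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Information is measured in nats. The vector $[x]$ is $x$ rounded coordinatewise to a grid of mesh $\eta$. PPT means probabilistic polynomial time.

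### 2.1. Classes and Sampling

**Definition 2.1.** A *samplable class* consists of a PPT sampler that, on input $1^n$, outputs strings $(w,r)$, and a polynomial-time map giving a dyadic vector $\theta(w,r)\in[-1,1]^{m}$. Here $m=m(n)$ is polynomially bounded. We drop $w$ from the notation when it is fixed.

A family of distributions, indexed by $n$ and by a parameter with polynomially many values, is *approximately samplable* if it can be sampled in polynomial time to any prescribed inverse-polynomial statistical distance, for all large $n$. The sampler may depend on the prescribed error. Algorithms read polynomially many bits of each Gaussian label.

### 2.2. Information and Transport

Let $W$ be the quadratic Wasserstein distance, so that $W(\mu,\nu)$ is the minimum of $\|X-Y\|$ over couplings. Put $H(\mu)=\mathrm{KL}(\mu\,\|\,\gamma)$, and let $h$ denote differential entropy. For $0<\delta<1$ and $X\sim\mu$, let $T_\delta\mu$ be the law of

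$$(1-\delta)X+\sqrt{1-(1-\delta)^2}\,Z.$$

**Theorem 2.2** (Transport inequalities)**.** *Let $X\sim\mu$ and $Y\sim\nu$ have finite second moments, with $H(\nu)<\infty$. Then*

$$W^2(\nu,\gamma)\le 2H(\nu),\tag{1}$$

$$W^2(T_\delta\mu,\nu)\le(1-\delta)W^2(\mu,\nu)+2\delta\big(H(\nu)-H(T_\delta\mu)\big),\tag{2}$$

$$W^2(X+\sqrt u Z,\,Y)\le W^2(X,Y)+u\big(h(X+\sqrt uZ)-h(Y)\big)\qquad(u>0).\tag{3}$$

Inequality (1) is Talagrand's [Tal96]. The others are the integrated evolution variational inequalities of the Ornstein–Uhlenbeck and heat flows [AGS08, Chapter 11; DS08, Section 3]. Specifically, the flow $\mu_\tau=T_{1-e^{-\tau}}\mu$ satisfies

$$\tfrac12\tfrac{d}{d\tau}W^2(\mu_\tau,\nu)+\tfrac12W^2(\mu_\tau,\nu)\le H(\nu)-H(\mu_\tau).$$

Multiplying by $e^\tau$, integrating, and using that $H(\mu_\tau)$ decreases gives (2). We also use de Bruijn's identity: $-\frac d{d\tau}H(\mu_\tau)=\int|\nabla\log(d\mu_\tau/d\gamma)|^2\,d\mu_\tau$ [BGL14, Chapter 5].

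For a prior with $\theta\in[-1,1]^m$, define

$$I(s)=I(\theta;s\theta+Z),\qquad M(s)=\big\|\theta-\mathbb E[\theta\mid s\theta+Z]\big\|^2.$$

The function $M$ is nonincreasing, and $M(s)\le m\min\{1,s^{-2}\}$. The identity $I'(s)=sM(s)$ [GSV05] and integration by parts give

$$\int_0^\infty\frac{I(s)}{s^2}ds=\int_0^\infty M(s)\,ds,\qquad I(1)+\int_0^1\frac{I(s)}{s^2}ds=\int_0^1M(s)\,ds.\tag{4}$$

### 2.3. Cryptographic Background

A polynomial-time function is *infinitely-often one-way* if, for every PPT inverter and positive polynomial $p$, the inverter succeeds with probability below $1/p(n)$ for infinitely many $n$.

**Theorem 2.3** (Distributional inversion [IL89])**.** *Assume infinitely-often one-way functions do not exist. For every PPT sampler of pairs $(O,T)$ and every positive polynomial $p$, there is a PPT algorithm $A$ such that $(O,A(1^n,O))$ is within statistical distance $1/p(n)$ of $(O,T)$ for all large $n$.*

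The theorem extends to approximately samplable pairs by the triangle inequality. It extends to polynomially many parameter values by including a random parameter in $O$.

**Theorem 2.4** ([HILL99])**.** *If infinitely-often one-way functions exist, there is a polynomial-time length-doubling generator that no PPT test distinguishes from uniform with constant advantage at all large lengths.*

## 3. Two Couplings from Posterior Samples

The first coupling bounds the total estimation error over all scales by the capacity.

**Lemma 3.1** (Resampling)**.** *Let $q>1$ and $s_k=s_1q^{k-1}$, with $s_1>0$. Start from $z_0=g\sim\gamma$ and an independent $r_0\sim\pi$. For $k=1,\dots,N$, put $Y_k=s_k\theta(r_{k-1})+z_{k-1}$, draw $r_k$ from the posterior given $s_k\theta+Z=Y_k$, and put $z_k=Y_k-s_k\theta(r_k)$. Then $r_N\sim\pi$.*

*Let $\Psi$ be $\frac12|\cdot|^2$ or the $\ell_1$ norm, and put $\Delta(s)=\mathbb E\Psi(Z)-\mathbb E\Psi(\mathbb E[Z\mid s\theta+Z])$. Then*

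$$\mathbb E\langle\nabla\Psi(g),\theta(r_N)\rangle\ge\frac1q\sum_{k=1}^N(s_{k+1}-s_k)\frac{\Delta(s_k)}{s_k^2}.\tag{5}$$

*In particular, $\int_0^\infty M(s)\,ds\le2F(\pi)$.*

*Proof.* Each step resamples the pair $(r,z)$ conditionally on a function of that pair. Hence $(r_k,z_k)\sim\pi\otimes\gamma$ for every $k$.

We have $\theta(r_k)-\theta(r_{k-1})=(z_{k-1}-z_k)/s_k$. Summation by parts gives

$$\theta(r_N)-\theta(r_0)=\sum_{k=1}^N a_k(g-z_k),$$

where $a_k=1/s_k-1/s_{k+1}$ for $k<N$ and $a_N=1/s_N$. In all cases $a_k\ge(s_{k+1}-s_k)/(qs_k^2)$.

Put $\bar z_k=\mathbb E[z_k\mid Y_k]$. Given $Y_k$, the vector $z_k$ is independent of $g$. Convexity of $\Psi$ therefore gives

$$\mathbb E\langle\nabla\Psi(g),g-z_k\rangle=\mathbb E\langle\nabla\Psi(g),g-\bar z_k\rangle\ge\mathbb E\Psi(g)-\mathbb E\Psi(\bar z_k)=\Delta(s_k)\ge0.$$

The vector $\nabla\Psi(g)$ has mean zero and is independent of $r_0$, so (5) follows.

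For quadratic $\Psi$, we have $\Delta(s)=s^2M(s)/2$, and the left side of (5) is at most $F(\pi)$. Since $M$ is nonincreasing, $2qF(\pi)\ge\int_{s_1}^{s_{N+1}}M$. Let $N\to\infty$, then $s_1\to0$, then $q\to1$. □

The second coupling nearly minimizes displacement and can be run in either direction.

**Lemma 3.2** (Transport within a factor two)**.** *Let $r$ be discrete, and let $X=X(r)\in\mathbb R^m$ have law $\mu$ and finite second moment. For every $N\ge2$ there is a coupling of $r$ with $G\sim\gamma$ such that*

$$\|X-G\|\le2W(\mu,\gamma)+\sqrt{\frac{\|X\|^2+m(1+\ln N)}N}+\sqrt{\frac{2m}N}.$$

*Under this coupling, one can sample $r$ given $G$ (forward) and $G$ given $X$ (backward). Each direction uses Gaussian draws, linear operations and at most $N$ posterior samples of $r$ given $tX+\sqrt{t(1-t)}Z$, with $t\in\{0,1/N,\dots,1-1/N\}$. The input to each posterior call has exactly the law of that observation.*

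*Proof.* We construct the coupling from Brownian bridges and then bound its drift by (2).

Let $B_t$ be $tX$ plus an independent standard Brownian bridge. Given $B_t$ and $r$, the path before time $t$ is a bridge from $0$ to $B_t$. Thus the posterior of $r$ given the path up to time $t$ depends only on $B_t$.

Put $t_k=k/N$, $c_k=\sqrt{1-1/(N-k)}$ and $P_0=0$. For $k=0,\dots,N-1$, draw $r_k$ from the posterior given $B_{t_k}=P_k$, and set

$$P_{k+1}=P_k+\frac{X(r_k)-P_k}{N-k}+\frac{c_k}{\sqrt N}Z_k.\tag{6}$$

This is the exact transition of a bridge ending at $X(r_k)$. Hence $(P_k)_k$ has the law of $(B_{t_k})_k$, and $(r_k,P_k,P_{k+1})$ has the law of $(r,B_{t_k},B_{t_{k+1}})$. Couple $r=r_{N-1}$, for which $X(r)=P_N$, with $G=N^{-1/2}\sum_kZ_k$.

For the forward direction, draw the $Z_k$ conditionally on their sum and run (6). For the backward direction, first draw a bridge from $0$ to $X$. Given the whole path, the $r_k$ are independent, and $r_k$ follows the posterior given $B_{t_{k+1}}=P_{k+1}$. Draw them for $k\le N-2$ and solve (6) for $Z_k$. Since $c_{N-1}=0$, the last noise vector can be drawn afresh.

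To bound the cost, put $\hat u_k=(X(r_k)-P_k)/(1-t_k)$ and $u_k=\mathbb E[\hat u_k\mid P_k]$. Then

$$X-G=\frac1N\sum_ku_k+\frac1N\sum_k(\hat u_k-u_k)+\frac1{\sqrt N}\sum_k(c_k-1)Z_k.\tag{7}$$

The terms $\hat u_k-u_k$ are martingale differences, and $\|\hat u_k\|^2=\|X\|^2+mk/(N-k)$. Also $\sum_k(1-c_k)^2\le2$. The last two sums in (7) therefore contribute at most the two stated error terms.

The process $(X-B_t)/(1-t)$ is a martingale in the filtration generated by $r$ and the path. Its projection $u(t)=\mathbb E[(X-B_t)/(1-t)\mid B_t]$ is a martingale in the filtration of the path. So $D(t)=\|u(t)\|^2$ is nondecreasing, and

$$\Big\|\frac1N\sum_ku_k\Big\|^2=\frac1{N^2}\sum_{k,l}D(t_{\min(k,l)})\le2\int_0^1\!\!\int_0^tD(s)\,ds\,dt.$$

For $t=e^{-2\tau}$, the vector $B_t/\sqrt t$ has law $\mu_\tau$. Differentiating its Gaussian mixture density shows that $\nabla\log(d\mu_\tau/d\gamma)$, evaluated at this vector, is $\sqrt t\,u(t)$. De Bruijn's identity gives $\int_0^tD=2H(\mu_\tau)$. The last display is therefore at most $8\int_0^\infty e^{-2\tau}H(\mu_\tau)\,d\tau$.

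Finally, apply (2) with $\nu=\gamma$ over consecutive short time steps and sum. As the step size tends to zero, this gives $2\int_0^\infty H(\mu_\tau)\,d\tau\le W^2(\mu,\gamma)$. The first sum in (7) thus has norm at most $2W(\mu,\gamma)$. □

## 4. Planting at One Scale

Fix a finitely supported prior $\pi$ and $\beta>0$. Let $(r,G)$ maximize

$$\mathbb E\langle G,\theta(r)\rangle-I(G;r)/\beta\tag{8}$$

over couplings of $\pi$ and $\gamma$. A maximizer exists: the couplings form a weakly compact set, correlation is continuous on it, and mutual information is lower semicontinuous. Write $C^*$ and $I^*$ for its correlation and mutual information, and put $v=\|\theta-\mathbb E\theta\|^2$.

The independent coupling has value zero. Applying (1) conditionally on $r$ couples $G$ with a Gaussian independent of $r$ at distance at most $\sqrt{2I^*}$. These facts give

$$I^*\le\beta C^*\le\beta\sqrt{2I^*v},\qquad\text{so}\qquad I^*\le2\beta^2v.\tag{9}$$

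The *planting iteration* with step $\delta\in(0,1)$ starts from independent $r\sim\pi$ and $x_0\sim\gamma$. In round $i$, it draws $r'_i$ from the conditional law of $r$ given $x_i$, using fresh randomness, and sets

$$x_{i+1}=(1-\delta)\Big(x_i+\delta\beta\big(\theta(r)-\theta(r_i')\big)\Big)+\sqrt{1-(1-\delta)^2}\,Z_i.\tag{10}$$

The hypothesis $r$ never changes.

**Lemma 4.1** (Dimension-free planting)**.** *For $k=\lceil\delta^{-1}\ln(1/\delta)\rceil$, the pairs $(r,x_k)$ and $(r,G)$ can be coupled, with the same $r$, so that*

$$\|x_k-G\|^2\le10\,\delta\beta^2v.$$

*Proof.* We bound the drift and the noise separately, and combine the bounds in one potential. Define

$$d_i^2=\mathbb E_r\,W^2\big(\mathrm{law}(x_i\mid r),\mathrm{law}(G\mid r)\big),\qquad H_i=\mathbb E_r\,H(\mathrm{law}(x_i\mid r)).$$

Both are finite. Moreover $H_i=I(x_i;r)+H(\mathrm{law}(x_i))\ge I(x_i;r)$, and $\mathbb E_rH(\mathrm{law}(G\mid r))=I^*$.

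Couple $x_i$ and $G$ optimally for each value of $r$. Draw $r'=r'_i$ independently of $(r,G)$ given $x_i$, and write $\theta'=\theta(r')$. The pairs $(r,x_i)$ and $(r',x_i)$ have the same law, and $r,r'$ are independent given $x_i$. Hence

$$\mathbb E\langle\theta-\theta',x_i\rangle=0,\qquad\|\theta-\theta'\|^2\le2v.$$

The pair $(r',G)$ is a coupling of $\pi$ and $\gamma$. By data processing, $I(G;r')\le I(x_i;r')\le H_i$. Optimality in (8) now gives

$$\mathbb E\langle G,\theta'\rangle\le C^*+(H_i-I^*)/\beta.$$

Expanding the square, we obtain

$$\|x_i+\delta\beta(\theta-\theta')-G\|^2\le d_i^2+2\delta(H_i-I^*)+2\delta^2\beta^2v.$$

Apply (2) for each value of $r$, with $\nu=\mathrm{law}(G\mid r)$, and average. This yields

$$d_{i+1}^2\le(1-\delta)\big(d_i^2+2\delta(H_i-I^*)+2\delta^2\beta^2v\big)+2\delta(I^*-H_{i+1}).$$

Thus the potential $\Lambda_i=d_i^2+2\delta(H_i-I^*)$ satisfies

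$$\Lambda_{i+1}\le(1-\delta)\Lambda_i+2\delta^2\beta^2v.$$

We have $H_0=0$, so (1) gives $\Lambda_0\le2I^*$. Since $(1-\delta)^k\le\delta$, it follows that $\Lambda_k\le2\delta I^*+2\delta\beta^2v$. Using $H_k\ge0$ and (9),

$$d_k^2\le\Lambda_k+2\delta I^*\le4\delta I^*+2\delta\beta^2v\le10\,\delta\beta^2v.\qquad\square$$

## 5. Fitting at All Scales

Fix a finitely supported prior $\pi$ with $\theta\in[-1,1]^m$, and fix $\varepsilon,\zeta\in(0,1)$. Let $L$ be the least power of two above $1248/\varepsilon^2$, and put

$$K=2^L,\qquad\delta=\frac1{10K^2},\qquad\ell=\lceil\log_2(1/\zeta)\rceil,\qquad J=\lceil2\ell/L\rceil+1.$$

Draw an offset $u$ uniformly from $\{1,\dots,L\}$, and set $s_j=2^{jL-u-\ell}$ for $0\le j\le J$. Then $s_{j+1}=Ks_j$, $s_0\le\zeta$, and $1/\zeta\le s_J\le2K^2/\zeta$. Assume the rounding mesh satisfies $\eta\le\zeta^2/(8K^2m^2)$.

The *reference experiment* draws $r\sim\pi$ and observations $O_j=[s_j\theta(r)+Z_j]$ for $1\le j\le J$. Put $\mathcal O_j=(O_1,\dots,O_j)$, with $\mathcal O_0$ empty. Given $\mathcal O_j$, the *$j$th planted pair* is $(r,X)$ with $X=[x_k]$, where Lemma 4.1 is applied to the prior $\mathrm{law}(r\mid\mathcal O_j)$ with $\beta=s_{j+1}$.

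The fitting procedure starts from $g_0=g$. For $j=0,\dots,J-1$, it does the following.

1. Run Lemma 3.2 forward from $g_j$, for the $j$th planted pair given the current $\mathcal O_j$. Call the result $(r_j,X_j)$.
2. Run Lemma 3.2 backward from $X_j$, for the law of $X$ given $\mathcal O_j$ and $r=r_j$. Call the result $g_{j+1}$.
3. Append $O_{j+1}=[s_{j+1}\theta(r_j)+Z]$ to $\mathcal O_j$.

It outputs $r_{J-1}$. By (10), $\|X\|\le(2+2s_J)\sqrt m$. So for fixed $\varepsilon$, a value of $N$ polynomial in $m/\zeta$ makes the additive error of Lemma 3.2 at most $\zeta$, in root mean square over the conditioning.

We need one fact about rounding. Replace a sample of $N(a,\tau^2I_m)$ by a uniform point of its grid cell. Then

$$\text{its law changes by at most }m\eta/\tau\text{ in statistical distance.}\tag{11}$$

Indeed, averaging a one-dimensional density $f$ over cells changes it in $L^1$ by at most $\eta\int|f'|$, and $\int|f'|\le1/\tau$ for a Gaussian.

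**Theorem 5.1.** *On input $g\sim\gamma$, the output has law $\pi$, and*

$$\mathbb E\langle g,\theta(r_{J-1})\rangle\ge(1-\varepsilon)F(\pi)-O_\varepsilon(mJ^2\zeta).$$

*Proof.* The proof has three steps. We bound a quantity $\Xi$ measuring the loss at block boundaries. We then show that the blocks together contain the capacity, and that the procedure collects their values. Write $F=F(\pi)$.

*Step 1: the boundaries.* In the reference experiment, put

$$\hat\theta_j=\mathbb E[\theta\mid\mathcal O_j],\quad v_j=\|\theta-\hat\theta_j\|^2,\quad\iota_j=I(r;\mathcal O_j),\quad\Xi=\sum_{j=0}^J\Big(\frac{\iota_j}{s_j}+s_jv_j\Big).$$

The observations are independent given $r$, so $\iota_j\le\sum_{i=1}^jI(s_i)$. Hence $\sum_j\iota_j/s_j\le2\sum_{j\ge1}I(s_j)/s_j$.

For $j\ge1$, apply the optimal estimator for $s_j\theta+Z$ to a uniform point of the cell $O_j$. Its squared error never exceeds $4m$, so (11) gives $v_j\le M(s_j)+4m^2\eta$. Consequently $s_jv_j\le s_jM(s_j)+\zeta$ and $v_J\le2m\zeta^2$. Also $s_0v_0\le m\zeta$.

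By monotonicity, (4) and Lemma 3.1, each of $\sum_{i\in\mathbb Z}2^{-i}I(2^i)$ and $\sum_{i\in\mathbb Z}2^iM(2^i)$ is at most $2\int_0^\infty M\le4F$. Each power of two occurs among the $s_j$ for at most one offset. Therefore

$$\mathbb E_u\,\Xi\le12F/L+(J+m)\zeta.\tag{12}$$

Fix $u$ for the next two steps.

*Step 2: the blocks.* Consider the maximizer of (8) for $\mathrm{law}(r\mid\mathcal O_j)$ and $\beta=s_{j+1}$. Let $C_j$ and $I_j$ be its correlation and information, averaged over $\mathcal O_j$. By (9), $0\le I_j\le s_{j+1}C_j$. Put $C=\sum_{j<J}C_j$.

Let $(r,G)$ attain $F$, and generate the observations from $r$. Since $I(G;\mathcal O_j)\le\iota_j$, inequality (1) lets us draw from $(G,\mathcal O_j)$ a standard Gaussian $G_j$, independent of $\mathcal O_j$, with $\|G-G_j\|^2\le2\iota_j$.

Draw $\tilde r$ from the posterior given $\mathcal O_{j+1}$. Conditionally on $\mathcal O_j$, the pair $(\tilde r,G_j)$ is a competitor in (8), and $G_j\to r\to O_{j+1}\to\tilde r$ is a Markov chain. Its conditional mutual information is thus at most $\iota_{j+1}$, and

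$$\mathbb E\langle G_j,\hat\theta_{j+1}-\hat\theta_j\rangle=\mathbb E\langle G_j,\theta(\tilde r)\rangle\le C_j+\iota_{j+1}/s_{j+1}.$$

Replacing $G_j$ by $G$ on the left changes it by at most $\sqrt{2\iota_jv_j}\le\iota_j/s_j+s_jv_j$. Sum over $j<J$, and use $\mathbb E\langle G,\theta-\hat\theta_J\rangle\le\sqrt{mv_J}\le2m\zeta$. We get

$$F\le C+2\Xi+2m\zeta.\tag{13}$$

*Step 3: the procedure.* Let $r_{-1}$ be an independent sample of $\pi$, and write $\theta_j=\theta(r_j)$. By induction, $(\mathcal O_j,r_{j-1})$ has its reference law, and $g_j$ is standard Gaussian and independent of it. Indeed, item 1 of the procedure then gives $r_j$ the correct posterior, independently of $r_{j-1}$ given $\mathcal O_j$. Item 2 makes $g_{j+1}$ standard Gaussian conditionally on $(\mathcal O_j,r_j)$, and item 3 uses fresh noise. In particular, the output has law $\pi$, and $\|\theta_j-\theta_{j-1}\|^2=2v_j$.

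By Lemma 4.1 and the choice of $\delta$, the planted vector $X$ can be coupled with the Gaussian of the $j$th maximizer, with the same $(\mathcal O_j,r)$, at distance at most $e_j=s_j\sqrt{v_j}+\zeta$. So the root-mean-square distance from the conditional law of $X$ to $\gamma$ is at most $e_j$ given $\mathcal O_j$. Given $(\mathcal O_j,r)$, it is at most $e_j+\sqrt{2I_j}$, by (1). Lemma 3.2 yields

$$\|g_j-X_j\|\le2e_j+\zeta,\qquad\|X_j-g_{j+1}\|\le2e_j+3\sqrt{s_{j+1}C_j}+\zeta.\tag{14}$$

Both $g_j$ and the Gaussian of the maximizer are independent of $\mathcal O_j$. We may therefore center $\theta_j$ at $\hat\theta_j$ when comparing their correlations. Cauchy–Schwarz gives

$$\mathbb E\langle g_j,\theta_j-\theta_{j-1}\rangle=\mathbb E\langle g_j,\theta_j\rangle\ge C_j-(3e_j+\zeta)\sqrt{v_j}\ge C_j-3s_jv_j-4\zeta\sqrt m.\tag{15}$$

It remains to replace $g_j$ by $g$. Put $a_j=\sqrt{s_jv_j}$ and $b_j=2a_j+3\sqrt{C_j}$. Since $K\ge4$, (14) implies $\|g_{j+1}-g_j\|\le\sqrt{s_{j+1}}\,b_j+6\zeta$. Cauchy–Schwarz, applied for each value of $j-i$, bounds the total replacement error by

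$$\sum_j\sqrt{2v_j}\,\|g-g_j\|\le\sqrt2\sum_{i<j}K^{-(j-i-1)/2}a_jb_i+O(mJ^2\zeta)\le6\,\Xi+9\sqrt{\Xi C}+O(mJ^2\zeta).$$

Now sum (15), noting that $\mathbb E\langle g,\theta_{-1}\rangle=0$. Using $9\sqrt{\Xi C}\le\varepsilon C/2+41\,\Xi/\varepsilon$ and then (13),

$$\begin{aligned}\mathbb E\langle g,\theta_{J-1}\rangle&\ge C-9\,\Xi-9\sqrt{\Xi C}-O(mJ^2\zeta)\\&\ge(1-\varepsilon/2)F-52\,\Xi/\varepsilon-O(mJ^2\zeta).\end{aligned}$$

Average over $u$ and apply (12). The choice of $L$ gives $52\cdot12/(\varepsilon L)\le\varepsilon/2$. □

## 6. Easiness without One-Way Functions

From now on the mesh is $\eta=2^{-n}$. We first extend Theorem 2.3 to noisy real observations.

**Lemma 6.1.** *Assume infinitely-often one-way functions do not exist. Let $S,T$ be random strings and $V$ a random vector. Let $O=V+\tau Z$, where $Z$ is independent of $(S,T,V)$ and $\tau\ge1/\mathrm{poly}(n)$. Suppose $(S,[O],T)$ is approximately samplable. For every positive polynomial $p$, some PPT algorithm $A$ makes $(S,O,A(S,[O]))$ within $1/p(n)$ of $(S,O,T)$ for all large $n$.*

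*Proof.* Apply Theorem 2.3, with error $1/(2p)$, to the observation $(S,[O])$. Let $O'$ be a uniform point of the cell of $O$. Then $(S,O',A(S,[O']))$ is within $1/(2p)$ of $(S,O',T)$. By (11), applied conditionally on $(S,T,V)$, replacing $O'$ by $O$ changes each side by at most $m2^{-n}/\tau$. □

**Theorem 6.2** (Restatement of Theorem 1.1)**.** *Assume infinitely-often one-way functions do not exist. For every samplable class, constant $\varepsilon\in(0,1)$ and positive polynomial $p$, there is a PPT algorithm $A$ with the following property for all large $n$. With probability at least $1-1/p(n)$ over $w$, for independent $g\sim\gamma$, the output $r=A(1^n,w,g)$ has law within statistical distance $1/p(n)$ of $\pi_w$, and*

$$\mathbb E_{g,A}\langle g,\theta(r)\rangle\ge(1-\varepsilon)F(\pi_w)-1/p(n).$$

*Proof.* Choose an inverse polynomial $\zeta$ that makes the additive error in Theorem 5.1 at most $1/(2p)$. We implement that procedure for $\pi_w$, including $w$ in every conditioning.

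Two observations control the implementation error. First, each posterior call in the exact procedure receives an input with exactly the law for which that posterior is defined. Couple the exact and implemented runs until their first disagreement. The probability of a first disagreement at a given call is at most the error in Lemma 6.1, so errors add over calls.

Second, real vectors undergo only polynomially many linear operations, with polynomially bounded computable coefficients, and are consulted only through rounding. In the exact run, each coordinate that is rounded has polynomially bounded density. Polynomial precision therefore gives every rounding correctly except with exponentially small probability.

We now check the samplability hypothesis of Lemma 6.1. The triples $(w,\mathcal O_j,r)$ are approximately samplable directly from the class. We claim that $(w,\mathcal O_j,r,[x_i])$ is approximately samplable for each $i\le k$, uniformly in the parameters $u$ and $j$. This is immediate for $i=0$. If it holds through round $i$, then Lemma 6.1 implements the posterior calls in rounds $0,\dots,i$ of (10), since each of $x_0,\dots,x_i$ has an independent Gaussian summand of constant variance. Running those rounds proves the claim for $i+1$. The number $k$ depends only on $\varepsilon$, so the induction ends with a polynomial-time sampler.

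Thus all the planted pairs, together with their conditioning, form one approximately samplable family. Lemma 6.1 implements the forward calls with $S=(w,\mathcal O_j)$ and $T=(r,X)$. It implements the backward calls with $S=(w,\mathcal O_j,r)$ and $T=X$. Calls at $t=0$ have no real observation and use Theorem 2.3 directly. None of these distributions involves the execution of earlier stages, so the number of stages adds no nesting.

For any inverse polynomial $\kappa$, we can therefore couple the two runs, on the same $(w,g)$, so that their outputs differ with probability at most $\kappa$. For all but a $\sqrt\kappa$ fraction of $w$, the conditional probability is at most $\sqrt\kappa$. For such $w$, Cauchy–Schwarz bounds the change in expected correlation by $2m\kappa^{1/4}$. Take $\kappa$ small enough. □

**Corollary 6.3** (Restatement of Corollary 1.2)**.** *Assume infinitely-often one-way functions do not exist. Fix $\varepsilon\in(0,1)$, a positive polynomial $p$, and a PPT sampler of lists of $m(n)$ nonempty hyperedges on $[n]$ with dyadic weights, normalized by $\max_e|c_e|=1$. Some PPT algorithm, given the weighted hypergraph and $g$, outputs $\sigma$ such that*

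$$\mathbb E\,\mathcal E_g(\sigma)\ge(1-\varepsilon)\,\mathbb E\max_{\sigma'}\mathcal E_g(\sigma')$$

*for all large $n$, with probability at least $1-1/p(n)$ over the weighted hypergraph.*

*Proof.* Let $w$ be the weighted hypergraph, let $\sigma$ be uniform, and put $\theta_e(\sigma)=c_e\prod_{i\in e}\sigma_i$. For $\tau\in\{\pm1\}^n$, multiplying each $g_e$ by $\prod_{i\in e}\tau_i$ preserves $\gamma$ and multiplies the set of maximizers by $\tau$. A uniformly chosen maximizer is therefore uniform on the cube. Hence $F(\pi_w)=\mathbb E\max\mathcal E_g$.

Conditioning on one coupling of weight $\pm1$ and applying Jensen's inequality shows that this value is at least $\sqrt{2/\pi}$. Apply Theorem 6.2 with $\varepsilon/2$ and the polynomial $np(n)$, and absorb the additive error. □

Since $\max\mathcal E_g-\mathcal E_g(\sigma)\ge0$, Markov's inequality also bounds this deficit by $\sqrt\varepsilon\,\mathbb E\max\mathcal E_g$ with probability at least $1-\sqrt\varepsilon$.

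## 7. Hardness from One-Way Functions

**Corollary 7.1** (Restatement of Corollary 1.3)**.** *The following are equivalent, with classes as in Definition 2.1.*

1. *Infinitely-often one-way functions do not exist.*
2. *The conclusion of Theorem 6.2 holds for every samplable class, every $\varepsilon\in(0,1)$ and every positive polynomial $p$.*
3. *For every such class, $\varepsilon$ and $p$, some PPT algorithm, given $w$, outputs a number in $[(1-\varepsilon)F(\pi_w)-1/p(n),\ F(\pi_w)+1/p(n)]$ with probability at least $1-1/p(n)$, for all large $n$.*

*Proof.* Item 1 implies item 2 by Theorem 6.2.

Assume item 2, and take a fitting algorithm with a sufficiently small inverse-polynomial error $\kappa$. For a good $w$, its output law is within $\kappa$ of $\pi_w$, so its expected correlation is at most $F(\pi_w)+2m\sqrt\kappa$. The correlation has variance at most $m^2$. Averaging polynomially many runs on fresh labels proves item 3.

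Suppose item 1 fails, and take the generator of Theorem 2.4. Put $m=n$. With probability $1/2$, let $w$ be the generator's output on a uniform $n$-bit seed and let $\theta=0$. Otherwise, draw $w\in\{0,1\}^{2n}$ and $\theta\in\{\pm1\}^n$ independently and uniformly.

If $w$ is in the generator's range, the second branch has posterior probability at most $2^{-n}$, so $F(\pi_w)\le n2^{-n/2}$. For all other $w$, we have $F(\pi_w)=n\sqrt{2/\pi}$. An estimator as in item 3, with $\varepsilon=1/2$ and $p=10$, errs with probability at most $1/5$ on each branch. Comparing its output with $1$ distinguishes the generator from uniform with advantage at least $3/5-2^{-n}$ at all large lengths. Hence item 3 fails. □

## References

[ACO08] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[AGS08] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Second edition, Birkhäuser, 2008.

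[BDOS21] S. Borst, D. Dadush, N. Olver, and M. Sinha. Majorizing measures for the optimizer. *ITCS*, 2021.

[BGL14] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[CLP23] G. Conforti, D. Lacker, and S. Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. Preprint, 2023.

[DMM19] A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *Journal of Machine Learning Research*, 20, 2019.

[DS08] S. Daneri and G. Savaré. Eulerian calculus for the displacement convexity in the Wasserstein distance. *SIAM Journal on Mathematical Analysis*, 40, 2008.

[EMM20] O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.

[EMS21] A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Annals of Probability*, 49, 2021.

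[GJW20] D. Gamarnik, A. Jagannath, and A. S. Wein. Low-degree hardness of random optimization problems. *FOCS*, 2020.

[GSV05] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

[HILL99] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

[HN23] S. Hirahara and M. Nanashima. Learning in Pessiland via inductive inference. *FOCS*, 2023.

[HN26] S. Hirahara and M. Nanashima. A sharp characterization of Pessiland. *STOC*, 2026; ECCC TR26-052.

[HS22] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.

[IL89] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

[Imp95] R. Impagliazzo. A personal view of average-case complexity. *Structure in Complexity Theory*, 1995.

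[JP00] A. Juels and M. Peinado. Hiding cliques for cryptographic security. *Designs, Codes and Cryptography*, 20, 2000.

[KZ09] F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Physical Review Letters*, 102, 2009.

[Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 2013.

[LGL23] X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

[Liu25] J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.

[LP20] Y. Liu and R. Pass. On one-way functions and Kolmogorov complexity. *FOCS*, 2020.

[LZ26] J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.

[Mik21] D. Mikulincer. Stability of Talagrand's Gaussian transport-entropy inequality via the Föllmer process. *Israel Journal of Mathematics*, 242, 2021.

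[Mon19] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[Myr] D. Myrisiotis. One-way functions and local descriptions of random data. Manuscript.

[PZ26] R. Pathak and N. Zhivotovskiy. A remark on the majorizing measures theorem for general processes. arXiv:2606.03973, 2026.

[Tal87] M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

[Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

[Zad26] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

## Appendix A. Boolean Labels

Throughout this appendix, $\theta\in\{\pm1\}^m$. We first show that scales up to one control the Boolean capacity.

**Lemma A.1.** $R(\pi)\le\big(1+\sqrt{\pi/2}\big)\int_0^1M(s)\,ds$, *where $\pi$ under the root is the numerical constant.*

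*Proof.* We bound the Gaussian capacity of a noisy hypothesis from above and below. Let $f(\sigma)$ be the maximum of $\mathbb E\langle G,X\rangle$ over couplings of $G\sim\gamma$ with $X$ distributed as $\theta+\sigma Z$.

For $\sigma'>\sigma$, apply (3) with $u=\sigma'^2-\sigma^2$ and $Y\sim N(0,\sigma'^2I_m)$. Expanding both squared distances gives

$$f(\sigma')-f(\sigma)\ge\frac{\sigma'^2-\sigma^2}{2\sigma'}\big(m-I(1/\sigma')\big).$$

Summing over fine partitions gives $f(S)-f(1)\ge\int_1^S(m-I(1/\sigma))\,d\sigma$. Cauchy–Schwarz gives $f(S)\le m\sqrt{1+S^2}$. Letting $S\to\infty$, we obtain

$$f(1)\le m+\int_0^1I(s)s^{-2}\,ds.\tag{16}$$

Let $(y,\theta)$ attain $R(\pi)$. Form $G\sim\gamma$ by multiplying the coordinates of $y$ by independent half-normal variables. Draw $\theta'$ from the posterior given a fresh observation $\theta+Z$. Then $I(G;\theta')\le I(1)$. By (1), there is $Z'\sim\gamma$, independent of $\theta'$, with $\|G-Z'\|^2\le2I(1)$. Therefore

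$$f(1)\ge\mathbb E\langle G,\theta'+Z'\rangle\ge\mathbb E\langle G,\theta'\rangle+m-I(1).$$

With (16) and (4), this gives $\mathbb E\langle G,\theta'\rangle\le\int_0^1M$.

The half-normal variables are independent of $(y,\theta')$, so $\mathbb E\langle y,\theta'\rangle=\sqrt{\pi/2}\;\mathbb E\langle G,\theta'\rangle$. Finally, since the hypotheses are Boolean,

$$\mathbb E\langle y,\theta-\theta'\r\rangle\le\tfrac12\|\theta-\theta'\|^2=M(1)\le\int_0^1M.$$

Adding the two bounds proves the lemma. □

**Theorem A.2** (Restatement of Theorem 1.4)**.** *Assume infinitely-often one-way functions do not exist. For every samplable Boolean class and positive polynomial $p$, some PPT algorithm has the following property for all large $n$, with probability at least $1-1/p(n)$ over $w$. Given $w$ and independent uniform $y\in\{\pm1\}^m$, it outputs $r$ with law within $1/p(n)$ of $\pi_w$, and*

$$\mathbb E\langle y,\theta(r)\rangle\ge R(\pi_w)/10-1/p(n).$$

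*Proof.* Multiply the labels by independent half-normal variables to obtain $g\sim\gamma$. Run Lemma 3.1 with $q=21/20$, an inverse-polynomial $s_1$, and the least $N$ with $s_{N+1}\ge1$. For $\Psi$ equal to the $\ell_1$ norm, $\nabla\Psi(g)=y$.

To bound $\Delta(s)$, fix a coordinate $i$ and condition on all other coordinates of $s\theta+Z$. Let $a$ be the conditional probability that $\theta_i=1$, and let $\varphi$ be the standard normal density. If the $i$th observation is $x$, the two possible noise values $x-s$ and $x+s$ have opposite signs exactly when $|x|<s$. The contribution of this coordinate to $\Delta(s)$ is therefore

$$2\int_{-s}^s\min\{a(s-x)\varphi(s-x),\ (1-a)(s+x)\varphi(s+x)\}\,dx\ \ge\ 4a(1-a)s^2\varphi(2s).$$

Here $4a(1-a)$ is the conditional variance of $\theta_i$. Revealing the remaining coordinate can only decrease its expectation. Summing over $i$ gives $\Delta(s)\ge s^2\varphi(2s)M(s)$.

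Both $\varphi(2s)$ and $M(s)$ are nonincreasing. Inequality (5) and Chebyshev's integral inequality yield

$$\mathbb E\langle y,\theta(r_N)\rangle\ge\frac1q\Big(\int_0^1\varphi(2s)\,ds\Big)\Big(\int_0^1M(s)\,ds\Big)-ms_1.$$

The first integral exceeds $0.238$, and the constant in Lemma A.1 is below $2.26$. Since $0.238/(1.05\cdot2.26)>1/10$, the right side is at least $R(\pi_w)/10-ms_1$.

Theorem 2.3 implements the initial draw from $\pi_w$, and Lemma 6.1 implements the $O(\log n)$ remaining calls. Their errors are handled as in the proof of Theorem 6.2. □
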